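\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}

\title{The Price of Watermarking Language Models Bit by Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several code-based watermarks write each token as a bit string and sample its bits one at a time, coupling each to a bit of a codeword. The known entropy bounds for this sampler vanish as the vocabulary grows. We determine what it transmits when the bit strings form a random enumeration of the vocabulary, as in the implementation of Chao, Sun, Dobriban and Hassani. For every next-token distribution, the expected number of matches minus mismatches lies between $\max\{\frac34\Lambda,\Lambda-2.42\}$ and $\Lambda$, where $\Lambda$ is the discrete layered entropy. In the worst case, a token of Shannon entropy $H$ gives $H-(\frac14+o(1))\log_2^2H$ bits of evidence to a detector that knows the model, and $H-(\frac12+o(1))\log_2^2H$ bits to one that does not. Zipf's law attains both constants. Finally, we show that the squared logarithm is avoidable. A different sampler, with the same bit strings and key, copies an error-free prefix of the key of expected length at least $H-5$, and no distortion-free sampler exceeds $H+1$.
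\end{abstract}

\section{Introduction}

A watermark lets the provider of a language model recognize its output by correlating the sampled tokens with a secret key. One family of watermarks first gives each token a label of $\ell$ bits \citep{cgz}. It then draws the label bit by bit, making each bit agree with a bit of a codeword as often as the model allows \citep{cg,chao}. \citet{chao} call this sampler the \emph{correlated binary sampling channel} (CBSC), and build their robust binary code (RBC) watermark on it.

The theory of this channel is pessimistic. Let $S$ be the expected number of matches minus mismatches in the label of a token of entropy $H$. Theorem 4.3 of \citet{chao} gives
\begin{equation}\label{eq:old}
\ell-\sqrt{\ell^2-H^2}\;\le\;S\;\le\;H .
\end{equation}
The lower bound is about $H^2/(2\ell)$, and it vanishes as the vocabulary grows. For an arbitrary labeling, some such decay is real. If the label bits are i.i.d.\ $\mathrm{Bern}(q)$ with $q\le1/2$, then $S=2\ell q$, which tends to zero as $\ell\to\infty$ with $H$ fixed. This dilution of entropy is one reason why \citet{mmp} replace the binary expansion by a hash to a single bit.

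The experiments of \citet{chao} use a \emph{random} enumeration of the vocabulary, a choice that plays no role in their analysis. We ask what this choice accomplishes: \emph{how much of a token's entropy survives bit-by-bit sampling along a random enumeration?} To our knowledge, the question has not been studied. Appendix~\ref{sec:related} reviews the closest work.

\textbf{Contributions.} Our guarantees hold for every next-token distribution, with no dependence on the size of the vocabulary.
\begin{enumerate}
\item \textbf{The Number of Matches.} We determine $S$ within a factor $4/3$ and within an additive $2.42$ (Theorem~\ref{thm:matches}). It is governed by the discrete layered entropy. No labeling chosen without knowledge of the model can improve on a random enumeration by more than these margins.
\item \textbf{Sharp Detection Power.} The worst-case loss of evidence is $(\frac14+o(1))\log^2H$ with access to the model and $(\frac12+o(1))\log^2H$ without it (Theorem~\ref{thm:price}). An explicit detector with no parameters attains the second bound.
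\item \textbf{An Error-Free Prefix.} Sampling the label as a whole transmits $H-O(1)$ leading key bits on average with no errors (Theorem~\ref{thm:prefix}). The proof is a form of the leftover hash lemma for Shannon entropy, with constant loss.
\end{enumerate}

\textbf{Notation.} We write $\log=\log_2$, $[n]=\{1,\dots,n\}$, $z_+=\max(z,0)$ and $z_-=(-z)_+$. The binary entropy is $h(q)$, and the divergence between Bernoulli laws is $d(q\|q')$. The vocabulary is $[2^\ell]$, padded if necessary with tokens of probability zero. Given a next-token distribution $p$, we number the tokens so that $p_1\ge p_2\ge\cdots$. Its entropy is $H$, and $\tilde H=H+3$. All constants in $O(\cdot)$ are absolute.

\section{Background}

\subsection{Sampling Along a Binary Converter}

A \emph{converter} is a bijection $\Gamma:[2^\ell]\to\{0,1\}^\ell$. We take $\Gamma$ uniformly at random, after $p$ is fixed. We view strings $v$ of length $|v|\le\ell$ as nodes of a binary tree, and let $P(v)$ be the total probability of the tokens whose labels begin with $v$. The \emph{imbalance} of an internal node of positive mass is
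\[
w(v)=|P(v0)-P(v1)|/P(v).
\]
Nodes of mass zero are omitted from sums involving $w$.

Let $Y\in\{0,1\}^\ell$ be a uniform key, independent of $\Gamma$. Having generated $B_{1:j-1}=v$, the CBSC sets
\[
B_j=Y_j\quad\text{with probability}\quad\min\{1,\,2P(vY_j)/P(v)\},
\]
and $B_j=1-Y_j$ otherwise. It outputs $X=\Gamma^{-1}(B)$. The \emph{noise} is $N=B\oplus Y$, and $|N_{1:n}|$ is the number of mismatches among the first $n$ bits. We define
\[
S_n=\E\bigl[n-2|N_{1:n}|\bigr],\qquad S=S_\ell .
\]

\subsection{Measuring Detection Power}

An \emph{e-value} is a nonnegative function of a token and the key whose mean over the key is at most one for each fixed token. Its reciprocal is a valid $p$-value, so its expected logarithm on watermarked text measures evidence in bits. We study
\[
I=I(X;Y\mid\Gamma)\qquad\text{and}\qquad J=\ell-H(N).
\]
The first is the divergence between the watermarked law of $(X,Y,\Gamma)$ and the law under which $X\sim p$ is independent of $(Y,\Gamma)$. It is therefore the evidence available to a detector that knows $p$. The second is the evidence available to a detector that does not know which tokens are likely (Lemma~\ref{lem:basic}).

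\subsection{Layered Entropy}

Let $u_m$ be the uniform distribution on $[m]$. Then $p=\sum_m\omega_mu_m$, where $\omega_m=m(p_m-p_{m+1})\ge0$ and $p_{2^\ell+1}=0$. The \emph{discrete layered entropy} \citep{shannon,li} and its truncations are
\[
\Lambda=\sum_m\omega_m\log m,\qquad \Lambda_n=\sum_m\omega_m\min(n,\log m).
\]
By \citet[Propositions 2 and 5]{li}, for $X\sim p$,
\begin{equation}\label{eq:li}
\Lambda\le H\le\Lambda+\log(H+1)+\log e,\qquad \Lambda\le\E\log X+\log e .
\end{equation}
\emph{Zipf's law} on $2^L$ tokens is $p_x=1/(Zx)$ for $x\le2^L$, where $Z=L\ln2+O(1)$. It satisfies
\begin{equation}\label{eq:zipf}
H=\E\log X+\log Z=L/2+O(\log L),\qquad\text{so}\qquad \E\log X=H-\log H+O(1).
\end{equation}

\section{Prefix Detection and Prefix Sampling}

\subsection{A Detector for the CBSC}

We will show that the noise consists of an almost clean prefix of unknown length, followed by bits that carry almost no signal. We therefore mix over the length of the prefix and over its number of errors:
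\begin{equation}\label{eq:detector}
\cE(N)=\sum_{t=0}^{\ell}\frac{1}{(t+1)(t+2)}\cdot\frac{2^t}{(t+1)\binom{t}{|N_{1:t}|}} .
\end{equation}
If $N$ is uniform, the second factor has mean one for every $t$. Thus $\cE$ is an e-value for every fixed converter. To test a text, we multiply these values over its tokens and report a watermark if the product is at least $1/\alpha$.

\subsection{A Sampler That Keeps the Prefix Clean}\label{sec:sampler}

The CBSC corrects each imbalance as soon as it meets one. An alternative starts at the leaf $Y$ and moves away only as far as necessary. This is the classical maximal agreement coupling \citep[see][]{vollering}. Let $\Delta(v)=P(v)-2^{-|v|}$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1: Prefix Sampling.} \textbf{Input:} $p$, converter $\Gamma$, key $Y$.
\begin{enumerate}
\item With probability $\min\{1,2^\ell P(Y)\}$, return $\Gamma^{-1}(Y)$. Otherwise set $v\leftarrow Y$.
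\item Let $v'$ be the sibling of $v$. With probability $\min\{1,\Delta(v')_+/|\Delta(v)|\}$, set $v\leftarrow v'$ and go to Step 3. Otherwise replace $v$ by its parent and repeat Step 2.
\item Until $v$ is a leaf, move to a child $vb$ with probability proportional to $\Delta(vb)_+$. Return $\Gamma^{-1}(v)$.
\end{enumerate}
\end{minipage}}
\end{center}

Like the CBSC, this takes $O(\ell)$ steps once the masses $P(v)$ are known. We write $T$ for the length of the longest common prefix of $\Gamma(X)$ and $Y$.

\section{Theoretical Results}

All proofs are in Appendix~\ref{sec:proofs}. We begin with some identities for the CBSC. Let $W_j=P(B_{1:j})$, and let $\sigma_j=W_{j-1}-W_j$ be the mass of the sibling of $B_{1:j}$.

\begin{lemma}[Structure of the channel]\label{lem:basic}
For every converter, $X\sim p$. Moreover:
\begin{enumerate}
\item[(a)] Given $(\Gamma,X)$, the bits $N_j$ are independent, with means $\varepsilon_j=\frac12(1-\sigma_j/W_j)_+$.
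\item[(b)] We have $I-J=I(N;X,\Gamma)$ and
\[
S_n=2\,\E\sum_{|v|<n}\min\{P(v0),P(v1)\},\qquad H-I=\tfrac12\,\E\sum_{|v|<\ell}P(v)\,h(w(v)).
\]
\item[(c)] The law of $(X,N)$ given $Y=y$ does not depend on $y$.
\item[(d)] Suppose that the probabilities $p_x$ are assigned to the tokens by an independent uniform permutation, hidden from the detector. Then the largest expected logarithm of an e-value with key $(Y,\Gamma)$ is $J$.
\end{enumerate}
\end{lemma}

By (c), our results on $S_n$ and $J$ also hold when $Y$ is a codeword of an arbitrary code, provided that it is independent of $\Gamma$.

\begin{theorem}[Matches and layered entropy]\label{thm:matches}
For every $p$ and every $n\le\ell$,
\[
\Lambda_n-(1+\sqrt2)\le S_n\le\Lambda_n,\qquad\text{and}\qquad \tfrac34\Lambda\le S\le\Lambda .
\]
In particular, $H-S\le\log(H+1)+4$, and Zipf's law has $H-S=\log H+O(1)$. If $\Gamma$ is replaced by any fixed prefix-free labeling, the average of $S$ over all permutations of $p$ is still at most $\Lambda$.
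\end{theorem}

For example, if $\ell=17$ and $p$ is uniform on $16$ tokens, then \eqref{eq:old} gives $0.47\le S\le4$, and Theorem~\ref{thm:matches} gives $3\le S\le4$. The theorem also suggests how many bits to watermark. For $p=u_m$, the signal $S_n$ grows linearly up to $n\approx\log m$ and then levels off, while the null standard deviation keeps growing as $\sqrt n$. This is consistent with the hyperparameter study of \citet{chao}, where the uncoded watermark is strongest at $n=6$ and weakens up to $n=16$.

The next lemma locates the matches.

\begin{lemma}[Shape of the noise]\label{lem:shape}
Let $\tau=\min\{\ell,\lceil\log(1/p_X)\rceil\}$. Then $H-0.54\le\E\tau\le H+1$, and
\[
\E|N_{1:\tau}|\le\tfrac12\log(H+1)+3,\qquad \E\sum_{j>\tau}(1-2\varepsilon_j)\le1 .
\]
\end{lemma}

Thus about $H$ bits arrive with at most about $\frac12\log H$ errors, and locating an error costs about $\log H$ bits. Our main result shows that this accounting is tight, and that knowing the model recovers half of the loss.

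\begin{theorem}[The price of bit-by-bit sampling]\label{thm:price}
Let $f(H)=\frac12\log^2\tilde H+8\log\tilde H$. For every $p$,
\[
I\ge H-\tfrac14\log^2\tilde H-O(\log\tilde H),\qquad J\ge\E\log\cE(N)\ge H-f(H).
\]
Both leading constants are sharp. For Zipf's law on $2^L$ tokens, with $L\to\infty$ and $\ell$ sufficiently large in terms of $L$,
\begin{align*}
H-I&=\tfrac14\log^2H+O(\log H\log\log H),\\
H-J&=\tfrac12\log^2H+O(\log H\log\log H).
\end{align*}
\end{theorem}

The guarantee extends to whole texts from an arbitrary autoregressive model, with one converter reused throughout.

\begin{corollary}[Whole texts]\label{cor:text}
Generate $k$ tokens by the CBSC, using one random converter and independent uniform keys. Let $\Sigma$ be minus the log-probability of the text under the model, let $\bar H=\E\Sigma/k$, and let $\cE_k$ be the product of \eqref{eq:detector} over the tokens. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
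\[
\log\cE_k\ge\Sigma-\bigl(kf(\bar H)+1\bigr)/\delta .
\]
For any text independent of the keys given the converter, $\PP[\cE_k\ge1/\alpha]\le\alpha$.
\end{corollary}

Our last result shows that the squared logarithm comes from sampling the bits in order, and is not forced by the labels.

\begin{theorem}[An error-free prefix]\label{thm:prefix}
Algorithm 1 outputs $X\sim p$ for every converter, and
\begin{equation}\label{eq:lhl}
\E T=\sum_{j=1}^{\ell}\E\sum_{|v|=j}\min\{P(v),2^{-j}\}\;\ge\;H-5 .
\end{equation}
Every sampler with $X\sim p$ has $\E T\le H+1$.

The noise of Algorithm 1 satisfies $\ell-H(N)\ge H-\log(H+2)-6$. This is worst-case optimal up to a constant: for Zipf's law with a hidden permutation as in Lemma~\ref{lem:basic}(d), every distortion-free watermark and every e-value give evidence at most $H-\log H+O(1)$.
\end{theorem}

The inner sum in \eqref{eq:lhl} is one minus the total variation distance of $\Gamma(X)_{1:j}$ from uniform. The leftover hash lemma \citep{ill} shows that it is close to one for $j$ sufficiently below the collision entropy, which for Zipf's law is only $O(\log H)$. Inequality \eqref{eq:lhl} says that summing over all output lengths recovers the Shannon entropy. Its proof uses only that two distinct tokens share their first $j$ bits with probability at most $2^{-j}$.

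\section{Discussion}

A random enumeration removes the dependence of the CBSC on the vocabulary size. It does so by concentrating the signal in the leading bits of each label, which suggests designing codes and decoders around agreement on prefixes.

Our analysis has limits. Theorem~\ref{thm:matches} is informative at every entropy, but the lower bounds in Theorems~\ref{thm:price} and~\ref{thm:prefix} matter only when $H$ is large. Corollary~\ref{cor:text} assumes independent keys, so it does not cover the repetitions caused by the short sliding window of RBC. We have not analyzed edits or run experiments.

\appendix

\section{Further Related Work}\label{sec:related}

\paragraph{Labels in code-based watermarks.}
To limit the dilution of entropy, \citet{cg} suggest Huffman labels, which need a prior close to the actual next-token distribution. \citet{gm} hash tokens to a large alphabet and need high entropy per token. \citet{mmp} obtain undetectable and robust watermarks at constant entropy by hashing each token to one bit, which carries at most one code bit per token. We do not address their cryptographic or robustness goals. Theorem~\ref{thm:matches} describes the embedding step for every label length and every entropy.

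\citet{unicomark} couple short hashed labels to a codeword by optimal transport in Hamming distance, and state their recovery bound in terms of the resulting flip rate. The CBSC is a feasible coupling. Hence, if the labels are the first $n$ bits of a random enumeration, Theorem~\ref{thm:matches} bounds the expected flip rate by $\frac12-(\Lambda_n-2.42)/(2n)$. \citet{chen} sample along hierarchical partitions of the vocabulary for a different purpose, selective disclosure.

\paragraph{Optimal detection and capacity.}
The Gumbel watermark \citep{aaronson} makes the token a function of the key, so a detector that knows the model loses nothing. \citet{lattimore} gives a near-optimal model-agnostic detector for it. That scheme uses a key variable for every token of the vocabulary, and its output is not a noisy copy of a codeword. \citet{arcmark} express capacity for i.i.d.\ next-token distributions as an optimization over all samplers. These works do not evaluate the bit-by-bit sampler.

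\paragraph{Tools.}
The CBSC is a sequential maximal coupling of the kind used by \citet{marton}. The quantity $\Lambda$ appears in \citet{shannon} and was named and developed by \citet{li}, including its description as a concave envelope. Its logarithmic gap from $H$ parallels the one for one-to-one codes \citep{ao}. Our second-moment estimates follow the proof of the leftover hash lemma, \eqref{eq:stechkin} is a dyadic form of Stechkin's inequality, and \eqref{eq:detector} is a standard mixture from universal coding.

\section{Proofs}\label{sec:proofs}

We use two estimates repeatedly. Fix weights $c_x\ge0$ and a depth $j<\ell$, and let $D_c(v)$ be the weight below $v0$ minus the weight below $v1$. Two distinct tokens share $j+1$ bits with probability $(2^{\ell-j-1}-1)/(2^\ell-1)$. They first differ at bit $j+1$ with the larger probability $2^{\ell-j-1}/(2^\ell-1)$. So the cross terms in $\E\sum_{|v|=j}D_c(v)^2$ are nonpositive, and Cauchy--Schwarz gives
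\begin{equation}\label{eq:second}
\E\sum_{|v|=j}|D_c(v)|\le\Bigl(2^j\sum_xc_x^2\Bigr)^{1/2}.
\end{equation}
Next, $z\log\frac{1}{2^\ell z}\le2^{-\ell}(\log e)/e$ for all $z>0$. Summing over the tokens,
\begin{equation}\label{eq:trunc}
\E\min\{\ell,\log(1/p_X)\}\ge H-(\log e)/e\ge H-0.54 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:basic}}

Fix $\Gamma$ and an output $b$ of positive mass. Then $\PP[Y=y,B=b\mid\Gamma]$ is a product over $j$. With $q=P(b_{1:j})/P(b_{1:j-1})$, the $j$th factor is $\min(\frac12,q)$ if $y_j=b_j$, and $(q-\frac12)_+$ otherwise. These two values sum to $q$. Hence $X\sim p$, and the $N_j$ are conditionally independent with means $(q-\frac12)_+/q=\varepsilon_j$. This proves (a).

Given $\Gamma$ and $B_{1:j-1}=v$, the bit $Y_j$ is uniform. If it points to the heavier child, then $B_j=Y_j$. Otherwise there is a mismatch with probability $w(v)$. Since $P(v)(1-w(v))=2\min\{P(v0),P(v1)\}$, this gives the formula for $S_n$. The chain rule for $H-I=H(B\mid Y,\Gamma)$ gives the formula for $H-I$. Finally, $I=\ell-H(Y\mid X,\Gamma)=\ell-H(N\mid X,\Gamma)$, which completes (b).

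Adding a fixed string to the key and to every label does not change the law of $(X,N)$, and it keeps $\Gamma$ uniform. This proves (c).

For (d), let $\Pi$ be the hidden permutation. The noise is generated from $(\Gamma\circ\Pi,Y)$, and $\Gamma\circ\Pi$ is uniform and independent of $(\Gamma,Y)$. By (c), $N$ is independent of $(\Gamma,Y)$. If $N$ were uniform, then $X=\Gamma^{-1}(Y\oplus N)$ would be independent of $(\Gamma,Y)$, and every e-value would have mean at most one. The divergence of the true law from this law is $J$, so Gibbs' inequality bounds the expected logarithm by $J$. The likelihood ratio of $N$ attains the bound. \qed

\subsection{Proof of Theorem~\ref{thm:matches}}

\paragraph{Upper bounds.}
Call the lowest-numbered token below a node $v$ its \emph{leader}, and let $v^*$ be the child that does not contain the leader. By Lemma~\ref{lem:basic}(b), $S_n\le2\E\sum_{|v|<n}P(v^*)$. The right side is linear in $p$, so it suffices to bound it for $p=u_m$.

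Condition on the set $\Gamma([m])$, which determines all the masses. The tokens in $[m]$ are placed on this set in uniformly random order. If $P(v)>0$ and $q=P(v1)/P(v)$, the leader of $v$ therefore lies below $v1$ with probability $q$. So the conditional mean of $2P(v^*)$ is $4q(1-q)P(v)\le h(q)P(v)$. The sum of $h(q)P(v)$ over $|v|<n$ is the entropy of the first $n$ bits of the label, which is at most $\min(n,\log m)$. The same argument applies to any prefix-free labeling with randomly permuted tokens.

\paragraph{The additive lower bound.}
By Lemma~\ref{lem:basic}(b), $S_n$ is concave in $p$. So for both lower bounds we may assume $p=u_m$. Depth $j$ contributes $1-\E\sum_{|v|=j}|P(v0)-P(v1)|$ to $S_n$. This is nonnegative, and by \eqref{eq:second} it is at least $1-\sqrt{2^j/m}$. Put $t=\min(n,\log m)$ and $\theta=\lceil t\rceil-t$. Then
\[
S_n\ge\sum_{j=0}^{\lceil t\rceil-1}\bigl(1-2^{(j-t)/2}\bigr)\ge t+\theta-(1+\sqrt2)2^{\theta/2}\ge t-(1+\sqrt2),
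\]
because $2^{\theta/2}\le1+(\sqrt2-1)\theta$ on $[0,1]$. The claims about $H-S$ now follow from \eqref{eq:li} and \eqref{eq:zipf}.

\paragraph{The multiplicative lower bound.}
Let $a_\ell(m)=mS$ for $p=u_m$, and $a_\ell(0)=0$. We prove $a_\ell(m)\ge\frac34m\log m$ by induction on $\ell$. For $1\le m\le3$ we have $a_\ell(m)=2(m-1)$, which suffices. For $m\ge4$, let $K$ be the number of tokens in $[m]$ whose first bit is one. Then
\begin{align*}
a_\ell(m)&=\E\bigl[2\min(K,m-K)+a_{\ell-1}(K)+a_{\ell-1}(m-K)\bigr]\\
&\ge\tfrac34m\log m+m\,\E g(K/m),\qquad\text{where } g(q)=2\min(q,1-q)-\tfrac34h(q).
\end{align*}
It remains to show that $\E g(K/m)\ge0$.

We first reduce to binomial $K$. The likelihood ratio of $K$ with respect to $\mathrm{Binomial}(m,\frac12)$ is $\rho(i)\propto(2^{\ell-1})_i(2^{\ell-1})_{m-i}$, in falling factorials. It is a nondecreasing function of $\min(i,m-i)$. The function $g$ is symmetric, convex on $[0,\frac12]$, and zero at $0$, so it is positive exactly when $\min(q,1-q)$ exceeds some threshold. Thus there is $\rho^*\ge0$ with $\rho(i)g(i/m)\ge\rho^*g(i/m)$ for all $i$, and we may take $K$ binomial.

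For binomial $K$,
\[
b_m:=\frac2m\,\E\min(K,m-K)=1-2^{1-m}\binom{m-1}{\lfloor(m-1)/2\rfloor}
\]
is nondecreasing, with $b_4=b_5=\frac58$, $b_6=b_7=\frac{11}{16}$, $b_8=b_9=\frac{93}{128}$ and $b_{10}=\frac{193}{256}>\frac34$. This settles $m\ge10$. Pinsker's inequality gives $\E h(K/m)\le1-0.72/m$, which settles $m=4,6,7,8,9$. For $m=5$,
\[
\E h(K/5)=\frac{10h(0.2)+20h(0.4)}{32}\le\frac{7.22+19.42}{32}<\frac56=\frac43b_5 .
\]
This finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:shape}}

The bounds on $\E\tau$ follow from its definition and \eqref{eq:trunc}. By Lemma~\ref{lem:basic}(a), $1-2\varepsilon_j\le\sigma_j/W_j\le\sigma_j/p_X$. Suppose $\tau<\ell$, so that $p_X\ge2^{-\tau}\ge2^{-\ell}$. Since $X$ is independent of $\Gamma$,
\[
\E[\sigma_j\mid X]=(1-p_X)\frac{2^{\ell-j}}{2^\ell-1}\le2^{-j}.
\]
Hence $\E[\sum_{j>\tau}(1-2\varepsilon_j)\mid X]\le2^{-\tau}/p_X\le1$. If $\tau=\ell$, the sum is empty. It follows that $\E[\tau-2|N_{1:\tau}|]\ge S-1$. By Theorem~\ref{thm:matches}, $2\E|N_{1:\tau}|\le H-S+2\le\log(H+1)+6$. \qed

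\subsection{Proof of Theorem~\ref{thm:price}: The Guarantees}

\paragraph{Without the model.}
Gibbs' inequality gives $J\ge\E\log\cE(N)$. The bound $\binom ti\beta^i\le(1+\beta)^t$, with $\beta=1/(H+1)$, gives $\log\binom ti\le i\log(H+1)+t(\log e)/(H+1)$. Keep only the term $t=\tau$ in \eqref{eq:detector}. Lemma~\ref{lem:shape} and Jensen's inequality then yield
\[
\E\log\cE(N)\ge H-0.54-3\log\tilde H-\bigl(\tfrac12\log(H+1)+3\bigr)\log(H+1)-\log e\ge H-f(H).
\]

\paragraph{With the model.}
Write $\langle\phi(w)\rangle=\E\sum_{|v|<\ell}P(v)\phi(w(v))$. Then
\[
S=\langle1-w\rangle,\qquad H=\bigl\langle h\bigl(\tfrac{1-w}2\bigr)\bigr\rangle,\qquad H-I=\tfrac12\langle h(w)\rangle .
\]
First consider large imbalances. Put $q=(1-w)/2$. We always have $h(q)\ge2q$. If $w>\frac12$, then $q<\frac14$ and $h(q)\ge3q$, so $h(w)=h(2q)\le2h(q)\le6(h(q)-2q)$. Therefore
\begin{equation}\label{eq:large}
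\langle h(w)\one\{w>\tfrac12\}\rangle\le6(H-S)=O(\log\tilde H).
\end{equation}

For $u\le\frac12$, let $G(u)=\langle w\one\{w\le u\}\rangle$. Since $w\one\{w\le u\}\le2u(1-w)$, we have $G(u)\le2uH$. We claim that also
\begin{equation}\label{eq:G}
G(u)\le\log(u\tilde H)+16\qquad\text{for }1/\tilde H\le u\le\tfrac12 .
\end{equation}
Let $\theta=1/(u\tilde H)\le1$. At depth $j$, call a token $x$ \emph{heavy} if $x\le\theta2^j$, \emph{light} if $x>2^j$, and \emph{medium} otherwise.

At a node with no heavy token, $P(v)w(v)$ is at most the mass of its medium tokens plus $|D_c(v)|$, where $c$ is the restriction of $p$ to the light tokens. Each token is medium at no more than $\log(1/\theta)+1$ depths, so the medium tokens contribute at most $\log(u\tilde H)+1$ to $G(u)$. By \eqref{eq:second} and the monotonicity of $p$, the light tokens contribute at most
\begin{equation}\label{eq:stechkin}
\sum_j\Bigl(2^j\sum_{i\ge j}2^ip_{2^i}^2\Bigr)^{1/2}\le\sum_i2^ip_{2^i}\sum_{j\le i}2^{(j-i)/2}\le2(2+\sqrt2)<7 .
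\end{equation}

Now take a node with a heavy token and with $w(v)\le u$. Both children have mass at least $P(v)/4$, and one of them does not contain the leader. So $P(v)w(v)$ is at most $4u$ times the mass of the non-leaders below $v$. By a union bound, token $x$ is a non-leader in a depth-$j$ node with a heavy leader with probability at most $\min(\theta,x2^{-j})$. These probabilities sum over $j$ to at most $\theta(\log(x/\theta)+3)$. Since $p_x\le1/x$, we have $\E\log X\le H$. Thus these nodes contribute at most $4u\theta(H+\log\tilde H+3)\le8$, which proves \eqref{eq:G}.

For $0<w\le\frac12$, we have $\log(1/w)=1+\int_1^\infty\one\{w\le2^{-s}\}\,ds$ and $h(w)\le w\log(e/w)$. Hence
\[
\langle h(w)\one\{w\le\tfrac12\}\rangle\le\log(2e)\,G(\tfrac12)+\int_1^\infty G(2^{-s})\,ds\le\tfrac12\log^2\tilde H+O(\log\tilde H),
\]
where we use \eqref{eq:G} for $s\le\log\tilde H$ and $G(u)\le2uH$ for larger $s$. Adding \eqref{eq:large} and halving gives the bound on $I$. \qed

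\subsection{Proof of Theorem~\ref{thm:price}: Sharpness}

Let $p$ be Zipf's law on $2^L$ tokens, with $L$ large, and put $\lambda=\log L=\log H+O(1)$. Given the guarantees above, it suffices to show that each of $H-I$ and $I-J$ is at least $\lambda^2/4-O(\lambda\log\lambda)$. The idea is to count errors caused by one moderately likely token whose label shares an unusually long prefix with that of $X$. Earlier noise bits give almost no warning of such an error.

\paragraph{Step 1: Two sums.}
Given $\Gamma$ and $B_{1:j-1}$, the mean of $N_j$ is $w/2$, where $w=w(B_{1:j-1})$. So $\frac12\E h(w)\ge\E[N_j\log(1/w)]=\E[\varepsilon_j\log(1/w)]$. If $\varepsilon_j>0$, then $w=(W_j-\sigma_j)/(W_j+\sigma_j)\le2\varepsilon_j$. Let $\pi_j=\PP[N_j=1\mid N_{1:j-1},X]$. Lemma~\ref{lem:basic} now gives
\begin{equation}\label{eq:two}
H-I\ge\sum_{j\le L}\E\Bigl[\varepsilon_j\log\frac1{2\varepsilon_j}\Bigr],\qquad I-J\ge I(N_{1:L};\Gamma\mid X)=\sum_{j\le L}\E\,d(\varepsilon_j\|\pi_j).
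\end{equation}
All the integrands are nonnegative. The second sum equals $H(N_{1:L}\mid X)-\sum_{j\le L}\E h(\varepsilon_j)$. Thus both sums are continuous functions of the joint law of the $L$-bit prefixes of the first $2^L$ labels. As $\ell\to\infty$, this law tends to that of independent uniform strings. At an additive cost of one, we may therefore take the labels to be independent infinite uniform strings.

\paragraph{Step 2: Tail bounds at one depth.}
Fix $j$ with $\lambda\le j\le L-L/\lambda$, and condition on $X=r$ for some $r>2^j$. Put $\mu=(L-j)\ln2$. Then $\mu\le2^j$ and $\log\mu=\lambda-O(\log\lambda)$. For $x\ne r$, let $d_x$ be the first position where the labels of $x$ and $r$ differ. These variables are independent, with $\PP[d_x=i]=\PP[d_x>i]=2^{-i}$. With $a_x=2^j/x$, we have $\varepsilon_j=D_+/(2M)$, where
\[
M=a_r+\sum_{x\ne r}a_x\one\{d_x>j\},\qquad D=a_r+\sum_{x\ne r}a_x\bigl(\one\{d_x>j\}-\one\{d_x=j\}\bigr).
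\]
A superscript $x$ will indicate that the mass of token $x\neq r$ has been removed. For $1\le t\le\mu$,
\begin{equation}\label{eq:tail}
\PP[|D|>t]+\PP[|M-\mu|>t]=O(1/t),
\end{equation}
and the same holds for $D^x$ and $M^x$. Indeed, with probability at least $1-2/t$, no token $y\le2^j/t$ has $d_y\ge j$. The remaining terms have variance $O(2^j\sum_{y>2^j/t}y^{-2})=O(t)$. Their mean is $O(1)$ in $D$ and $\mu+O(1+\log t)$ in $M$. Chebyshev's inequality gives \eqref{eq:tail}.

In particular,
\[
\E\pi_j=\E\varepsilon_j\le\PP[M<\mu/2]+\E\min(1,|D|/\mu)=O(\lambda/\mu).
\]
Let $\mathcal B\subseteq\{0,1\}^{j-1}$ be the set of noise prefixes for which $\pi_j>\lambda^2/\mu$. By Markov's inequality, $\PP[N_{1:j-1}\in\mathcal B]=O(1/\lambda)$.

\paragraph{Step 3: One token barely affects the earlier noise.}
Call $x$ \emph{critical} if $\lambda^3\le a_x\le\mu/\lambda$. Such a token has $x<2^j$. We claim that for critical $x$,
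\begin{equation}\label{eq:warning}
\PP[N_{1:j-1}\in\mathcal B\mid d_x>j]=O(1/\lambda).
\end{equation}
Using Lemma~\ref{lem:basic}(a), write $N_i=\one\{U_i\le\varepsilon_i\}$ with independent uniform $U_i$, and put $N_i^x=\one\{U_i\le\varepsilon_i^x\}$. The sequence $N^x$ is independent of $d_x$. Adding the mass $p_x$ to $\sigma_i^x$ or to $W_i^x$ changes $\varepsilon_i^x$ by at most $p_x/(2W_i^x)$.

For $i<j$, the sum $2^i\sum_{y>2^j,\,y\ne r}y^{-1}\one\{d_y>i\}$ has mean $\mu+O(1)$ and variance at most $2^{i-j}$. By Chebyshev's inequality and a union bound, all these sums are at least $\mu/2$, except on an event of probability $O(\mu^{-2})$ that is independent of $d_x$. Outside that event, $ZW_i^x\ge2^{-i}\mu/2$, so
\[
\sum_{i<j}|\varepsilon_i-\varepsilon_i^x|\le\sum_{i<j}\frac{2^i}{x\mu}\le\frac{a_x}\mu\le\frac1\lambda .
\]
Thus $\PP[N_{1:j-1}\ne N^x_{1:j-1}\mid d_x]=O(1/\lambda)$ for every value of $d_x$. Conditioning on $d_x>j$ therefore changes the law of $N_{1:j-1}$ by $O(1/\lambda)$ in total variation. This proves \eqref{eq:warning}.

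\paragraph{Step 4: Summing over critical tokens.}
For critical $x$, let $A_x$ be the event that $x$ is the only critical token with $d_x>j$ and that
\[
|D^x|\le a_x/\lambda,\qquad|M^x-\mu|\le\mu/\lambda,\qquad N_{1:j-1}\notin\mathcal B .
\]
These events are disjoint. There are at most $2^j/\lambda^3$ critical tokens, and $(D^x,M^x)$ is independent of $d_x$. Hence \eqref{eq:tail} and \eqref{eq:warning} give $\PP[A_x]=(1-O(1/\lambda))2^{-j}$.

On $A_x$, we have $\varepsilon_j=(1+O(1/\lambda))\,a_x/(2\mu)$ and $\pi_j\le\lambda^2/\mu$. Since $d(\varepsilon\|\pi)\ge\varepsilon\log(\varepsilon/(e\pi))$, the two integrands in \eqref{eq:two} are at least $\varepsilon_j\phi(\log a_x)$ on $A_x$, with
\[
\phi(s)=\log\mu-s-1\qquad\text{and}\qquad\phi(s)=s-2\log\lambda-3,
\]
respectively. Both are positive for critical tokens. For either choice, comparison with an integral gives
\[
\sum_{x\text{ critical}}\frac{\phi(\log a_x)}x=\ln2\int_{3\log\lambda}^{\log(\mu/\lambda)}\phi(s)\,ds+O(\lambda)=\frac{\ln2}2\lambda^2-O(\lambda\log\lambda).
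\]
As $2^{-j}a_x=1/x$, each integrand has conditional mean at least $\frac{\ln2}{4\mu}(\lambda^2-O(\lambda\log\lambda))$, uniformly in $r>2^j$.

We now remove the conditioning. Since $\PP[X>2^j]=(1+O(1/\lambda))\,\mu/(L\ln2)$, depth $j$ contributes at least $(\lambda^2-O(\lambda\log\lambda))/(4L)$ to each sum in \eqref{eq:two}. There are $(1-O(1/\lambda))L$ admissible depths, and the claim follows. \qed

\subsection{Proof of Corollary~\ref{cor:text}}

For a fixed text and converter, the noise strings are independent and uniform, so $\cE_k$ has mean at most one. Markov's inequality gives the bound on false positives.

Under watermarking, the text has the law of the model for every converter. Thus $\Gamma$ remains uniform given any prefix of the text, and Theorem~\ref{thm:price} applies at each position. Let $F=\Sigma-\log\cE_k$. Since $f$ is concave, $\E F\le kf(\bar H)$.

Let $Q$ be the law of the text under the model. Bounding the probability of each text given the keys and the converter by one, we obtain
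\[
\E2^{-F}\le\sum_{x_{1:k}}Q(x_{1:k})\,\E\,\cE_k(x_{1:k})\le1 .
\]
So $\E F_-\le1$ and $\E F_+\le kf(\bar H)+1$. Markov's inequality finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:prefix}}

\paragraph{The sampler.}
Fix $\Gamma$. We have $\Delta(v)=\Delta(v0)+\Delta(v1)$, and $\Delta=0$ at the root. We first show that Step 2 visits each node $v$ with probability $\Delta(v)_-$. This holds at the leaves. If it holds for siblings $v$ and $v'$, their parent is visited with probability
\[
(\Delta(v)_--\Delta(v')_+)_++(\Delta(v')_--\Delta(v)_+)_+=(\Delta(v)+\Delta(v'))_- .
\]
In particular, Step 2 never reaches the root or divides by zero.

Next, by induction from the root, Step 3 visits $v$ with probability $\Delta(v)_+$. Only $\Delta(v)>0$ needs checking. If $\Delta(v')\ge0$, then $v$ receives its proportional share $\Delta(v)$ from the parent. If $\Delta(v')<0$, it receives $(\Delta(v)+\Delta(v'))_+$ from the parent and $\min\{\Delta(v),|\Delta(v')|\}$ from the sibling, again $\Delta(v)$ in total.

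A leaf $v$ is therefore output with probability $\min\{P(v),2^{-\ell}\}+\Delta(v)_+=P(v)$. Also, $T<j$ exactly when Step 2 visits depth $j$. Hence
\[
\PP[T\ge j\mid\Gamma]=1-\sum_{|v|=j}\Delta(v)_-=\sum_{|v|=j}\min\{P(v),2^{-j}\},
\]
which gives the identity in \eqref{eq:lhl}.

\paragraph{The lower bound on $\E T$.}
Partition $(0,1]$ into consecutive intervals $C_1,C_2,\dots$ of lengths $p_1,p_2,\dots$, and let $\bar p(u)=p_x$ for $u\in C_x$. For $j\in[\ell]$, define
\[
A_j=\{u\in(0,1]:2^j\bar p(u)\le u^2\}.
\]
Suppose $A_j$ is nonempty. Since $\bar p$ is nonincreasing, $A_j$ is an interval with endpoints $\delta_j>0$ and $1$, and $2^j\bar p(u)\le\delta_j^2$ throughout $A_j$.

Let $c_x\le p_x$ be the length of $C_x\cap A_j$. For an independent uniform $v\in\{0,1\}^j$, put $R=2^j\sum_xc_x\one\{\Gamma(x)_{1:j}=v\}$. Then $\PP[T\ge j]\ge\E\min(R,1)$ and $\E R=1-\delta_j$. Distinct tokens share $j$ bits with probability at most $2^{-j}$, so
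\[
\operatorname{Var}R\le2^j\sum_xc_x^2\le\int_{A_j}2^j\bar p(u)\,du\le\delta_j\int_{A_j}\sqrt{2^j\bar p(u)}\,du .
\]
The inequality $(R-1)_+\le(R-1+\delta_j)^2/(4\delta_j)$ now gives
\[
\PP[T\ge j]\ge\int_{A_j}\Bigl(1-\tfrac14\sqrt{2^j\bar p(u)}\Bigr)du,
\]
which also holds when $A_j$ is empty.

A fixed $u$ lies in $A_j$ for at least $\min\{\ell,\log(1/\bar p(u))\}+2\log u-1$ values of $j$. Over these values, the numbers $\sqrt{2^j\bar p(u)}$ form a geometric progression bounded by $u$, so their sum is at most $(2+\sqrt2)u$. Integrating and using \eqref{eq:trunc},
\[
\E T\ge H-0.54-2\log e-1-\frac{2+\sqrt2}8\ge H-5 .
\]

\paragraph{The upper bound on $\E T$.}
For any sampler with $X\sim p$, we have $\PP[X=x,\,T\ge j]\le\min(p_x,2^{-j})$. Write $\log(1/p_x)=i+\theta$ with $i$ an integer and $0\le\theta<1$. The sum over $j\ge1$ is then at most $p_x(i+2^\theta)\le p_x(\log(1/p_x)+1)$. Summing over $x$ gives $\E T\le H+1$.

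\paragraph{Evidence.}
For $\frac12\le\beta<1$, the function $2(1-\beta)(2\beta)^T$ of $N$ has mean at most one when $N$ is uniform. Taking $\beta=(H+1)/(H+2)$ in Gibbs' inequality,
\[
\ell-H(N)\ge1-\log(H+2)+\E T-\frac{\E T}{H+1}\log e\ge H-\log(H+2)-6 .
\]

For the converse, consider any watermark and any e-value. Let $e_x$ be its value at the token to which the hidden permutation assigns $p_x$, and let $X\sim p$ be the index of the output. The permutation is independent of the key, so the variables $e_x$ have a common law with mean at most one. For $t>0$,
\[
\PP\bigl[\max_xe_x/x>t\bigr]\le\sum_{x\ge1}\PP[e_1>tx]\le1/t .
\]
Hence $\E\log e_X\le\E\log X+\log e$. For Zipf's law, \eqref{eq:zipf} shows that this is $H-\log H+O(1)$. \qed

\end{document}
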